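# CONTROLLED COVER TIMES OF REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

A controller may refuse any step of a simple random walk, at the price of waiting one unit of time. On every connected simple $d$-regular graph with $n$ vertices and $d\ge2$, the least expected time to visit all vertices lies between $n(\log d-2\log\log d)-O(n)$ and $n\log d+O(n)$. Both bounds are attained, up to $O(n)$, for arbitrarily large $d$. For finite irreducible reversible chains we also bound the cover time of the greedy strategy in terms of the minimum cut.

*AMS 2020 subject classifications.* Primary 60J10; Secondary 05C81, 90C40.

*Key words and phrases.* Controlled Markov chains, cover times, regular graphs.

---

Let $P$ be an irreducible transition function on a finite set $S$ of $n\ge2$ states, one of which is called $0$. We use the control introduced by Kesten and Spitzer [7]. At each time $s=0,1,\dots$ a state is *proposed* according to $P(X_s,\cdot)$. If it is accepted it becomes $X_{s+1}$, and if it is refused then $X_{s+1}=X_s$. In [7] the aim is to reach one given state quickly. We ask how quickly one can visit them all.

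Our main case is simple random walk on a *regular graph*. By this we always mean a connected undirected graph on $S$, without loops or multiple edges, in which all degrees equal $d\ge2$. We write $N(x)$ for the set of neighbors of $x$, and put $N(A)=\bigcup_{x\in A}N(x)$ and $d_A(x)=|N(x)\cap A|$. Logarithms are natural, and constants implied by $O(\cdot)$ are absolute.

**DEFINITION 1.** A *strategy* is a rule for accepting proposals, which may depend on the whole past. Start at $X_0=0$, and let $T$ be the first time at which every state has been visited and the process is back at $0$. The *controlled cover time* $C$ is the infimum of $E[T]$ over all strategies.

**REMARK 1.** On a regular graph a prescribed edge can be crossed in expected time $d$. Walking around a spanning tree therefore gives $C\le2d(n-1)$. The diameter is at most $3n/d$, so dropping the final return to $0$ changes $C$ by at most $3n$.

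Without control, the cover time of a regular graph is at least $(1-o(1))n\log n$ (Feige [4]) and at most $O(n^2)$ (Kahn, Linial, Nisan and Saks [6]). Both orders occur. We know of no earlier work on $C$, but other controls have been studied. Georgakopoulos, Haslegrave, Sauerwald and Sylvester [5] let the controller choose between two proposals. They obtain linear cover times for certain graphs of bounded degree, and a bound of order $n\log d\,\log\log n$ for $d$-regular expanders. These upper bounds carry over to our problem, because refusals can imitate their walk at half speed. For a controller who occasionally dictates a step, the cover time is linear on regular expanders of bounded degree [9], and $n^{1+o(1)}$ on all graphs of bounded degree (Bukh and Dubroff [3], with an improvement in [11]).

For the control of [7] one can find the leading constant, and the range of the second term, with no assumption of expansion or bounded degree.

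**THEOREM 1.** *There is an absolute constant $K$ such that, for simple random walk on every regular graph,*

$$n(\log d-2\log\log d-4)\le C\le n(\log d+K).\tag{1}$$

**COROLLARY 1.** *As $d\to\infty$, we have $C/(n\log d)\to1$ uniformly over all regular graphs of degree $d$, whatever their size.*

To first order, then, the shape of the graph does not matter. For instance, the hypercube with $n$ vertices has $C\sim n\log\log n$. Examples 1 and 2 will show that both sides of (1) are attained up to $O(n)$. Examples 3 and 4 will show that the upper bound fails for irregular graphs and for directed graphs.

**PROOF OF THE LOWER BOUND.** The idea is to weight each vertex by how overdue it is, and to show that the controller can seldom find a neighborhood of unusually large weight.

The bound is trivial for $d=2$, so let $d\ge3$. Fix a strategy with $E[T]<\infty$, and put

$$L=\log d,\qquad \varepsilon=L^2/d<1,\qquad q=1-1/d.$$

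Call $s$ a *trial* for $v$ if $X_s\in N(v)$, and let $m_v(s)$ be the number of trials for $v$ before time $s$. Put $M_v(s)=q^{-m_v(s)}$ if $v$ has not been proposed before time $s$, and $M_v(s)=0$ otherwise. We claim that for each $x$,

$$R_x(s)=\prod_{v\in N(x)}\bigl(1+\varepsilon M_v(s)\bigr)$$

is a supermartingale. Only the factors with $v\in D=N(x)\cap N(X_s)$ can change at the next step. Put $w_v=\varepsilon M_v(s)/q$. Since just one vertex is proposed, the new product of these factors has conditional expectation

$$\prod_{v\in D}(1+w_v)\cdot\Bigl[1-\frac1d\sum_{v\in D}\frac{w_v}{1+w_v}\Bigr]\le\prod_{v\in D}\Bigl(1+w_v-\frac{w_v}d\Bigr)=\prod_{v\in D}\bigl(1+\varepsilon M_v(s)\bigr).$$

This proves the claim. As $R_x(0)\le e^{L^2}$, the maximal inequality shows that $\sup_s\log R_x(s)$ exceeds $L^2+u$ with probability at most $e^{-u}$. Hence

$$\xi_x=\Bigl[\sup_s\log R_x(s)-L^2-2L\Bigr]^+\quad\text{satisfies}\quad E[\xi_x]\le d^{-2}.\tag{2}$$

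Let $J$ be the least integer with $\varepsilon q^{-J}>1$. Then $(d-1)\log(1/\varepsilon)\le J\le d^2$. Define

$$Z_x(s)=\sum_{v\in N(x):\ m_v(s)<J}\log\bigl(1+\varepsilon M_v(s)\bigr).$$

This is at most $L^2+2L+\xi_x$, and it vanishes once the process has spent $J$ units of time at $x$. Therefore

$$\sum_{s<T}Z_{X_s}(s)\le(L^2+2L)T+J\sum_x\xi_x.\tag{3}$$

Every vertex $v$, including $0$, is proposed before time $T$. Each trial for $v$ proposes it with conditional probability $1/d$. So the number of its trials, up to and including its first proposal, exceeds $j$ with probability $q^j$. Collecting the terms of each $v$, we find that the left side of (3) has expectation

$$n\sum_{j=0}^{J-1}q^j\log(1+\varepsilon q^{-j})\ge n\varepsilon\sum_{j=0}^{J-1}\bigl(1-\tfrac12\varepsilon q^{-j}\bigr)\ge n\varepsilon\bigl(J-\tfrac12d\bigr).$$

Now (2) and (3) give

$$\Bigl(1+\frac2L\Bigr)\frac{E[T]}n\ge\Bigl(1-\frac1d\Bigr)\log\frac1\varepsilon-\frac12-\frac1{L^2}\ge\log\frac1\varepsilon-2.$$

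Since $0<\log(1/\varepsilon)=L-2\log L\le L$, it follows that $E[T]/n\ge L-2\log L-4$. $\square$

For the upper bound we return for a while to a general chain. Let $B\subset S$ be nonempty. Theorem 1 of [7], with $B$ collapsed to a point, says that an optimal strategy for reaching $B$ exists. Its expected duration $h_B$ is finite, vanishes on $B$, and satisfies

$$\sum_yP(x,y)\,[h_B(x)-h_B(y)]^+=1,\qquad x\notin B.\tag{4}$$

Enlarging $B$ can only decrease $h_B$.

**DEFINITION 2.** The *greedy strategy for* $A\subset S$ starts at a point of $A$. It repeatedly follows an optimal strategy for reaching the set of points of $A$ that it has not yet visited.

A sequence of distinct states $a_1,\dots,a_k$ is *$t$-spread* if

$$h_{B_i}(a_i)\ge t\quad\text{for }1\le i<k,\qquad\text{where }B_i=\{a_{i+1},\dots,a_k\}.$$

For nonempty $A$ and $t>0$, let $\nu_A(t)$ be the largest value of $k-1$ among $t$-spread sequences in $A$.

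The next lemma counts expensive stages, as in the analysis of the nearest neighbor tour by Rosenkrantz, Stearns and Lewis [10].

**LEMMA 1.** *From any point of $A$, the greedy strategy visits all of $A$ in expected time at most $\int_0^\infty\nu_A(t)\,dt$. Also*

$$h_{\{b\}}(a)\le u+\int_u^\infty\nu_A(t)\,dt,\qquad a,b\in A,\ u\ge0.\tag{5}$$

**PROOF.** Let $a_1,\dots,a_k$ be the random order in which $A$ is visited. Given the past, the stage that starts at $a_i$ has expected duration $h_{B_i}(a_i)$. The points $a_i$ with $h_{B_i}(a_i)\ge t$, followed by $a_k$, form a $t$-spread sequence, by the monotonicity of $h_B$ in $B$. So there are at most $\nu_A(t)$ such points, and

$$\sum_{i<k}h_{B_i}(a_i)\le\int_0^\infty\nu_A(t)\,dt$$

for every order. This proves the first assertion. If $a\ne b$, the sequence $a,b$ shows that $\nu_A(t)\ge1$ for $t\le h_{\{b\}}(a)$, which gives (5). $\square$

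Suppose now that $P$ is reversible with respect to a probability measure $\pi$. Put $c(x,y)=\pi(x)P(x,y)=c(y,x)$ and $c(A,B)=\sum_{x\in A,\,y\in B}c(x,y)$. Optimal hitting times need not be symmetric even then. Nevertheless, a spread sequence can be cut apart at a total cost that does not depend on its length.

**LEMMA 2.** *Let $P$ be reversible, let $a_1,\dots,a_k$ be $t$-spread with $k\ge2$, and let $W\subset S$. Put $f_0=0$, $f_k=1$, and $f_i=1\wedge(h_{B_i}/t)$ for $1\le i<k$. There are disjoint sets $S_1,\dots,S_k$ such that*

$$a_i\in\{x: f_{i-1}(x)\le\tfrac14,\ f_i(x)\ge\tfrac34\}\subset S_i\tag{6}$$

*and*

$$\sum_{i=1}^kc(W\cap S_i,\,W\setminus S_i)\le\frac{12\,\pi(W)}t.\tag{7}$$

**PROOF.** We have $f_0\le f_1\le\dots\le f_k$, with $f_{i-1}(a_i)=0$ and $f_i(a_i)=1$. By (4),

$$\sum_yc(x,y)\,[f_i(x)-f_i(y)]^+\le\pi(x)/t\qquad\text{for all }i\text{ and }x.\tag{8}$$

Choose $\alpha$ uniformly in $(\frac14,\frac12)$ and $\beta$ uniformly in $(\frac12,\frac34)$. Set

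$$S_i=\{x:f_{i-1}(x)\le\alpha,\ f_i(x)>\beta\},\qquad j(x)=\min\{i:f_i(x)>\tfrac12\}.$$

Then (6) holds. The sets are disjoint, since $x\in S_i$ implies $j(x)=i$.

Suppose that $x\in S_i$ and $y\notin S_i$. If $f_i(y)\le\beta$, then

$$f_{j(x)}(y)\le\beta<f_{j(x)}(x).$$

Otherwise $j(y)\le i$ and $f_{i-1}(y)>\alpha$. According as $j(y)=i$ or $j(y)<i$, we then have

$$f_{j(y)-1}(x)\le\alpha<f_{j(y)-1}(y)\qquad\text{or}\qquad f_{j(y)}(x)\le\alpha<f_{j(y)}(y).$$

Thus the probability that some $S_i$ contains $x$ but not $y$ is at most

$$4[f_{j(x)}(x)-f_{j(x)}(y)]^++4[f_{j(y)-1}(y)-f_{j(y)-1}(x)]^++4[f_{j(y)}(y)-f_{j(y)}(x)]^+.$$

Multiply by $c(x,y)$ and sum over $x,y\in W$. Apply (8) with $x$ fixed in the first term, and with $y$ fixed in the other two. Each term contributes at most $4\pi(W)/t$. So (7) holds on average, and hence for some $\alpha$ and $\beta$. $\square$

This already gives a bound for every reversible chain.

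**THEOREM 2.** *Let $P$ be finite, irreducible and reversible. Let $\kappa$ be the minimum of $c(A,S\setminus A)$ over nonempty proper subsets $A$ of $S$. From any starting point, the greedy strategy visits all states in expected time at most $12\kappa^{-1}\log n$. Moreover $C\le\kappa^{-1}(12\log n+6)$.*

**PROOF.** Lemma 2 with $W=S$ shows that a $t$-spread sequence of length $k\ge2$ has $k\kappa\le12/t$. Hence

$$\nu_S(t)\le\Bigl[\Bigl(n\wedge\frac{12}{\kappa t}\Bigr)-1\Bigr]^+.$$

The right side has integral $12\kappa^{-1}\log n$, so Lemma 1 gives the first assertion. The case $k=2$ shows that the return to $0$ takes expected time at most $6/\kappa$. $\square$

**REMARK 2.** For the uncontrolled chain, Matthews' method [8] gives a bound of the same form, with the largest effective resistance of the network $c$ in place of $1/\kappa$. On a cycle these two quantities have orders $n^2$ and $n$. The complete graph has $\kappa=1/n$ and $C\sim n\log n$, so the logarithm in Theorem 2 is needed.

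To replace $\log n$ by $\log d$ on a regular graph, we shall divide the vertices into parts and cover each part greedily. The walk is free to leave a part while covering it. The upper bound in Theorem 1 rests on two estimates, one for the short stages and one for the long ones.

**LEMMA 3.** *For every nonempty set $A$ in a regular graph,*

$$\int_0^d\nu_A(t)\,dt\le\sum_{x\in N(A)}\bigl(\log d_A(x)+20\bigr).$$

**LEMMA 4.** *The vertices of every regular graph have a partition $\mathcal A$ such that*

$$\sum_{A\in\mathcal A}|N(A)|\le5n,\qquad\sum_{A\in\mathcal A}\ \sum_{x\in N(A)}\log d_A(x)\le n(\log d+2),\tag{9}$$

*and*

$$\nu_A(t)\le768\,|N(A)|\,d^{1/2}t^{-3/2},\qquad A\in\mathcal A,\ t>0.\tag{10}$$

**PROOF OF THE UPPER BOUND.** Take the partition of Lemma 4 and choose a representative in each part. Since $|N(A)|\ge d$, there are at most $5n/d$ representatives.

We first find a short closed route from $0$ through all of them. Let $Z$ be a maximal set that contains $0$ and has mutual distances at least $3$. Its points have disjoint neighborhoods, so $|Z|\le n/d$. Every vertex is within distance $2$ of $Z$. Consequently, joining points of $Z$ at distance at most $5$ makes $Z$ connected. Walk around a spanning tree on $Z$, with a detour of at most $4$ edges for each representative. This route has at most $30n/d$ edges, and it can be followed in expected time at most $30n$.

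On first reaching the representative of $A$ along this route, run the greedy strategy for $A$ afresh, and then return optimally to the representative. By (10),

$$\int_d^\infty\nu_A(t)\,dt\le1536\,|N(A)|.$$

By (5) with $u=d$, the return takes expected time at most $1537|N(A)|$. Lemmas 1 and 3 therefore bound the expected duration of the whole excursion by

$$\sum_{x\in N(A)}\log d_A(x)+3093\,|N(A)|.$$

Summing with (9) proves the upper bound, with $K=16000$. We have made no attempt to optimize this constant. $\square$

Both remaining proofs use the following immediate consequence of (4) on a regular graph:

$$h_B(x)\le\frac d{|Y|}+\max_{y\in Y}h_B(y),\qquad\emptyset\ne Y\subset N(x).\tag{11}$$

Counting edges also shows that $|A|\le|N(A)|$ for every $A$.

**PROOF OF LEMMA 3.** The range $t\le4$ contributes at most $4|A|\le4|N(A)|$. Let $t\ge4$, let $a_1,\dots,a_k$ be $t$-spread in $A$, and put $r=\lceil d/(t-\sqrt t)\rceil$. For $i<k$ and $x\in N(a_i)$, call the pair $(i,x)$ *good* if $x$ has at least $r$ neighbors in $B_i$, and *bad* otherwise.

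For a good pair, (11) gives $h_{B_i}(x)\le t-\sqrt t$. If $i$ belongs to $g\ge1$ good pairs, a second use of (11) gives

$$t\le h_{B_i}(a_i)\le d/g+t-\sqrt t,$$

so that $g\le d/\sqrt t$. Each $i<k$ thus belongs to at least $d(1-t^{-1/2})$ bad pairs. On the other hand, if $(i,x)$ is bad, then $a_i$ is among the last $r$ neighbors of $x$ in the sequence. Counting bad pairs in two ways, we get

$$\nu_A(t)\le\sum_{x\in N(A)}\frac{d_A(x)\wedge r}{d(1-t^{-1/2})}.$$

Fix $x$ and write $j=d_A(x)$. Its term is at most $2j/d$. It is also at most

$$\frac1{t(1-t^{-1/2})^2}+\frac2d\le\frac1t+\frac6{t^{3/2}}+\frac2d.$$

On $[4,d]$, use the first bound for $t\le4d/j$ and the second for larger $t$. The two integrals are at most $8$ and $\log j+8$. Summing over $x$ completes the proof. $\square$

Decompositions whose parts have little overlap in their neighborhoods go back to Awerbuch and Peleg [2], and are applied to cover times in [3]. Cutting along level sets of a potential is used for effective resistance in [1]. Here the potentials are the functions $h_B$. Overlap is charged only logarithmically, as Lemma 3 suggests, and this keeps the total loss at $O(n)$.

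**PROOF OF LEMMA 4.** Put $\varphi(0)=0$ and $\varphi(j)=2+\log j$ for $j\ge1$. Define

$$\Phi(A)=\sum_x\varphi(d_A(x))-\bigl(d\,|N(A)|\bigr)^{1/2}.$$

Let $\mathcal A$ minimize $\sum_{A\in\mathcal A}\Phi(A)$ over all partitions of $S$ into nonempty sets. Compare it with the partition $\{S\}$, and use $|N(A)|\ge d$. This gives

$$\sum_{A\in\mathcal A}\ \sum_{x\in N(A)}\bigl(1+\log d_A(x)\bigr)\le n(2+\log d),\tag{12}$$

and with it the second half of (9). For fixed $x$, the nonzero numbers $2d_A(x)$ are at least $2$ and have sum $2d$. Their product is therefore at least $2d$, so

$$\sum_{A\in\mathcal A}\ \sum_{x\in N(A)}\bigl(\log2+\log d_A(x)\bigr)\ge n(\log2+\log d).$$

Subtracting from (12) gives $(1-\log2)\sum_A|N(A)|\le(2-\log2)n$. This proves the first half of (9).

Fix $A\in\mathcal A$. The function $\sqrt a+\sqrt b-\sqrt{a+b}$ increases in each variable, so it is at least $\frac12\sqrt\rho$ when $a,b\ge\rho$. By induction, if $A$ is split into sets $A_1,\dots,A_k$ with all $|N(A_i)|\ge\rho$, then

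$$\sum_{i=1}^k|N(A_i)|^{1/2}-|N(A)|^{1/2}\ge\tfrac12(k-1)\sqrt\rho.\tag{13}$$

In particular, $A$ cannot be split into two nonempty sets with disjoint neighborhoods. Such a split would leave the $\varphi$-terms unchanged and so contradict minimality. Hence any two points of $A$ are joined by a chain in $A$ whose consecutive points are at distance at most $2$.

Now let $a_1,\dots,a_k$ be $t$-spread in $A$, with $k\ge2$. Apply Lemma 2 to $W=A\cup N(A)$, which has at most $2|N(A)|$ points. Add to $S_k$ all vertices outside the sets $S_i$, so that these sets partition $S$. Put $A_i=A\cap S_i$. We estimate the effect of this split on the two terms of $\Phi$.

Here $\pi=1/n$, and $c=1/(nd)$ on edges. By (7), at most $48d|N(A)|/t$ ordered pairs of adjacent vertices of $W$ lie in different classes. If $x\in N(A)\cap S_i$, then $\varphi(d_{A_i}(x))\le\varphi(d_A(x))$, while $\varphi(d_{A_j}(x))\le2d_{A_j}(x)$ for $j\ne i$. Therefore

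$$\sum_i\sum_x\varphi(d_{A_i}(x))-\sum_x\varphi(d_A(x))\le\frac{96\,d\,|N(A)|}t.\tag{14}$$

By (11), each function $f_j$ of Lemma 2 changes by at most $d/t$ along an edge. So (6) shows that $S_i$ contains the ball of radius $t/(4d)$ about $a_i$. A chain in $A$ from $a_i$ to another $a_j$ must leave this ball. For each integer $0\le p\le t/(16d)$, the chain therefore contains a point at distance $4p-1$ or $4p$ from $a_i$. These points lie in $A_i$ and have mutual distances at least $3$, so their neighborhoods are disjoint. It follows that $|N(A_i)|\ge t/16$.

Minimality, together with (13) and (14), now gives

$$\tfrac12(k-1)\Bigl(\frac{dt}{16}\Bigr)^{1/2}\le\frac{96\,d\,|N(A)|}t.$$

This is (10), and Theorem 1 is proved. $\square$

**EXAMPLE 1.** Take $m\ge2$ copies of the complete graph on $d+1$ vertices. Delete an edge $x_iy_i$ from the $i$th copy, and join $y_i$ to $x_{i+1}$ cyclically. The resulting regular graph has $C\ge n(\log d-1)$. So the upper bound in (1) is sharp up to $O(n)$ for every $d$, with $n$ arbitrarily large.

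**PROOF.** The other $d-1$ vertices of a copy can be proposed only from within that copy. While $j$ of them have not been proposed, a unit of time in the copy proposes one of these with probability at most $j/d$. The expected time in each copy is therefore at least $d\sum_{j<d}1/j\ge d\log d$. Finally, $n=m(d+1)$. $\square$

**EXAMPLE 2.** For infinitely many $d$, and for each of them with $n$ arbitrarily large, there are regular graphs with

$$C\le n(\log d-2\log\log d)+O(n).$$

So the lower bound in (1), including the coefficient $2$, is sharp up to $O(n)$.

**PROOF.** The graph will be a ring of cliques. We leave each clique with about $\log^2d$ vertices unvisited, and collect them while covering the next one.

Let $\ell$ be a large power of $2$, and put $Q=2^{20\ell}$ and $b=Q^2$. We need a list $F_1,\dots,F_Q$ of $\ell$-element subsets of $\mathbb Z/\ell^2\mathbb Z$, with repetitions allowed, such that:

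(a) each residue lies in exactly $Q/\ell$ of the sets;

(b) whenever $k$ tokens are placed on the residues, where $1\le k\le\ell^2$ and tokens may coincide, some $F_u$ holds at least $\frac12\sqrt k$ of them.

For each $r=1,2,4,\dots,\ell$, divide the residues into $r$ arcs of length $\ell^2/r$. List all $r$-element subsets of each arc, enlarging each arbitrarily to size $\ell$. The number of sets listed is at most

$$\sum_rr\binom{\ell^2/r}r\le\sum_rr\,(e\ell/r)^{2r}\le2\ell e^{2\ell}\le Q/\ell^2.$$

Repeat sets until there are exactly $Q/\ell^2$, and take all $\ell^2$ translates of each. Then (a) holds. For (b), let $r$ be the largest power of $2$ not exceeding $\sqrt k$. One of the $r$ arcs holds at least $r$ tokens, and any $r$ of these lie in a listed set.

Take cliques $V_1,\dots,V_m$ of size $b$, indexed cyclically, with $m\ge\ell$ and $0\in V_1$. Give each vertex a residue and a *type* $u\in\{1,\dots,Q\}$. Within each clique, let all residues be equally frequent, and likewise all types. Join a vertex of type $u$ in $V_i$ to those vertices of $V_{i-1}$ whose residues lie in $F_u$. Using (a), we see that every vertex has $b/\ell$ neighbors in each adjacent clique. Thus

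$$d=b-1+2b/\ell,\qquad n=mb,\qquad\log\ell=\log\log d+O(1).$$

Stage $i$ of the strategy starts in $V_i$, with at most $\ell^2$ unvisited vertices in $V_{i-1}$. In stage $1$ we ignore the preceding clique. First accept only new vertices of $V_i$, until at most $Q$ remain. This takes expected time at most $d\sum_{Q<j\le b}1/j$.

Next repeat the following operation, stopping as soon as $V_{i-1}$ is finished and at most $\ell^2$ vertices of $V_i$ remain. Choose a type $u$ by applying (b) to the unvisited vertices of $V_{i-1}$, or arbitrarily if there are none. *Move* to a vertex of that type in $V_i$. Then *wait* for a new vertex of $V_{i-1}\cup V_i$ and accept it.

There are at most $Q+\ell^2$ repetitions. Each move takes expected time at most $d\ell/b+d/Q=O(Q)$, so the moves cost $O(d)$ in all.

Count now only the time spent waiting. Let $\tau$ be the amount that passes until at most $\ell^2$ vertices of $V_i$ remain, and $\sigma$ the amount until $V_{i-1}$ is finished. The total is $\tau\vee\sigma$. The variable $\tau$ is stochastically dominated by a sum $\tau^*$ of independent geometric variables with success probabilities $j/d$, $\ell^2<j\le Q$. By (b), $\sigma$ is dominated by a similar sum $\sigma^*$ with probabilities $\sqrt k/(2d)$, $1\le k\le\ell^2$. For large $\ell$,

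$$a:=E[\tau^*]=d\sum_{\ell^2<j\le Q}\frac1j\ge5d\ell,\qquad\operatorname{Var}\tau^*\le d^2,$$

$$E[\sigma^*]\le4d\ell,\qquad\operatorname{Var}\sigma^*\le4d^2(1+2\log\ell).$$

Since $(z-g)^+\le z^2/(4g)$ for $g>0$, we obtain

$$E[\tau\vee\sigma]\le a+E[(\tau^*-a)^+]+E[(\sigma^*-a)^+]\le a+d+\frac{\operatorname{Var}\sigma^*}{4d\ell}=a+O(d).$$

Passing to the next clique costs $O(\ell)$. Because $(d-b)\log b=O(b)$, each stage has expected duration at most

$$d\log(b/\ell^2)+O(d)=b\bigl(\log d-2\log\log d+O(1)\bigr).$$

After stage $m$, we finish $V_m$ and return to $0$ in expected time $O(d\log\ell)=O(n)$. $\square$

**EXAMPLE 3.** Attach a leaf to each vertex of a clique of size $n/2$. Then $C\ge n^2/4$. So the upper bound in (1) fails for irregular graphs, even if $d$ denotes the largest degree.

**PROOF.** A leaf can be proposed only from its neighbor in the clique, and then with probability $2/n$. The expected time spent at each of the $n/2$ clique vertices is therefore at least $n/2$. $\square$

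**EXAMPLE 4.** For every $d\ge2$ there is a strongly connected directed graph, with all in-degrees and out-degrees equal to $d$, on which simple random walk has $C\ge nd/3$.

**PROOF.** Arrange $d^2$ layers of $d$ vertices in a cycle, with all arcs from each layer to the next. Replace each of the $d^2$ arcs $x\to y$ from the last layer to the first as follows. Take a new complete directed graph on $d+1$ vertices, delete one of its arcs $u\to v$, and put in $x\to v$ and $u\to y$. All in-degrees and out-degrees are now $d$, and $n=2d^3+d^2$.

A closed walk through all vertices must enter each of the $d^2$ added graphs. Each entry requires a separate lap through all $d^2$ layers. Hence $T\ge d^4\ge nd/3$ under every strategy. $\square$
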